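# The Statistical Limits of Out-of-Core Sparse Regression for Multiple Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the design matrix does not fit in memory, sparse regression is often fit by iterative screening. We ask how much accuracy this costs, and whether any other use of the same resources could do better. We consider Gaussian designs with $s$ relevant variables among $p$, a fixed number of responses, and an arbitrary configuration of small effects. We determine the smallest attainable prediction error at every budget $M=p^{1-\rho}s^\rho$, $0\le\rho\le1$, where the budget counts the columns loaded plus the product of memory and passes. Iterative screening on whitened residuals attains the limit, up to an arbitrarily small relative change in sample size. The lower bound allows unlimited computation and uses no complexity assumption. For equal effects of rank $r$ and heritability $h^2$, the critical sample size is

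$$n^*=\frac{2s}{r}\max\left\{\frac{\log(p/M)}{h^2},\ \frac{\log(p/s)}{-\log(1-h^2)}\right\}.$$

In particular, the conjectured algorithmic barrier $2s\log(p/s)$ for one response holds for all out-of-core algorithms with budget $sp^{o(1)}$. When the number $q$ of responses is large and the latent factor is unknown, working out of core can cost a polynomial factor in sample size.

## 1 Introduction

Genotype matrices from population cohorts are kept on disk and read one variant at a time. Qian et al. (2020) fit sparse reduced-rank regression to such data by repeating three steps: score the variants against the current residuals, solve the problem on the best of them, and check the rest. Their check shows that screening returns a fixed point of the full optimization algorithm. It leaves two questions open.

**Statistics** A variant with a low score is never loaded, even if it belongs to a group that jointly explains the responses very well. An analyst holding the whole matrix could find that group. How much predictive accuracy is lost?

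**Computation** Screening is one of many ways to spend a pass. One could sketch the columns, accumulate nonlinear statistics, run message passing, or sample from a posterior. Can any of these find variants that screening misses?

We answer both questions for independent Gaussian predictors. The loss is described by a deterministic set of *discoverable* effects. Screening finds this set (Theorem 1), and no algorithm with a comparable budget finds more (Theorem 2). The second statement is the main contribution.

### 1.1 Sparse Regression with Multiple Responses

Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)\in\mathbb R^{n\times p}$ have independent standard normal entries. Fix effect vectors $b_1,\dots,b_s\in\mathbb R^q$, spanning a space of any dimension. Let $\pi:[s]\to[p]$ be a uniformly random injection. Row $\pi(j)$ of $\mathbf B$ is $b_j^\top$, and the other rows are zero. We call the columns $\pi(j)$ *causal* and the others *null*. We observe

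$$\mathbf Y=\mathbf X\mathbf B+\mathbf E,$$

where the rows of $\mathbf E$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The loss is the excess prediction error on a new individual,

$$\mathcal L(\hat{\mathbf B})=\|(\hat{\mathbf B}-\mathbf B)\Sigma^{-1/2}\|_F^2 .$$

Fix $\rho\in[0,1]$ and put

$$\ell=\log(p/s),\qquad \kappa=\frac n{2\ell},\qquad M=p^{1-\rho}s^{\rho},$$

so that $\log(p/M)=\rho\ell$. Limits are taken as $p\to\infty$. Unless stated otherwise, $q$ is fixed and, for constants $c>0$ and $K\ge1$,

$$s\to\infty,\qquad s\le p^{1-c},\qquad s/K\le\kappa\le Ks,\qquad b_j^\top\Sigma^{-1}b_j\le K/s. \tag{1}$$

The last condition says that the traits are polygenic. "With high probability" means with probability tending to one.

### 1.2 Out-of-Core Algorithms

The columns are stored on disk with finite, arbitrarily high precision. An *out-of-core algorithm* visits them in the order $1,\dots,p$ in each of $T$ passes. It has free access to $\mathbf Y$ and to random numbers, and it maintains:

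- a *working set* of loaded columns, kept permanently with their indices and loading times;
- a *register* of $w\ge1$ bits;
- a *note* of unlimited size for each column, accessible only while that column is visited.

On visiting a column, the algorithm may load it, rewrite the register and rewrite the note. These actions are arbitrary measurable functions of everything accessible. In the last pass it loads nothing and writes out row $i$ of $\hat{\mathbf B}$ at column $i$. Its *cost* is

$$(\text{maximum number of columns loaded})+wT .$$

Batch screening belongs to this class, whatever solver is applied to the working set. So do cyclic coordinate descent, proximal gradient methods, approximate message passing and systematic-scan Gibbs samplers: the coefficients go in the notes and the residuals in the register. With $p^{o(1)}$ passes, $p^{o(1)}$ bits per number and batches of size $sp^{o(1)}$, all have cost $sp^{o(1)}$. This is the case $\rho=1$. The case $\rho=0$ places no restriction on the estimator.

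## 2 The Discoverable Set

Suppose that the effects in $A\subseteq[s]$ have been found and subtracted. The residual covariance and the leverage of effect $j$ are

$$\Omega_A=\Sigma+\sum_{j\notin A}b_jb_j^\top,\qquad g_j(A)=b_j^\top\Omega_A^{-1}b_j .$$

Define

$$C(A)=\{j:\kappa g_j(A)\ge\rho\},\qquad J(A)=\log\frac{\det\Omega_\emptyset}{\det\Omega_A},\qquad G(A)=\kappa J(A)-|A| .$$

The set $C(A)$ contains the effects strong enough to rank among the top $M$ columns. The function $G$ compares the information supplied by a set of effects with the information needed to locate them.

Call $A$ *closed* if $G(A\cup R)\le G(A)$ for every $R\subseteq C(A)$.

**Lemma 1.** *The function $G$ is supermodular, $C(A)$ increases with $A$, and there is a smallest closed set.*

*Proof.* Each $g_j(A)$ increases with $A$. For $j\notin A$,

$$J(A\cup\{j\})-J(A)=-\log(1-g_j(A))=\log(1+g_j(A\cup\{j\}))\le K/s. \tag{2}$$

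This gives the first two claims. Let $A,A'$ be closed, $D=A\cap A'$, and $R\subseteq C(D)\setminus D$. Put $R_1=R\cap A$ and $R_2=R\setminus A$. By supermodularity,

$$G(D\cup R_1)-G(D)\le G(A'\cup R_1)-G(A')\le0,$$
$$G(D\cup R)-G(D\cup R_1)\le G(A\cup R_2)-G(A)\le0 .$$

Thus intersections of closed sets are closed. The set $[s]$ is closed. □

We call the smallest closed set the *discoverable set* $A^*(\kappa)$, and write

$$\mathcal R(\kappa)=\sum_{j\notin A^*(\kappa)}b_j^\top\Sigma^{-1}b_j .$$

For example, take $q=1$, $\Sigma=\sigma^2$ and $\rho=1$, and sort the effects by decreasing size. Then $A^*$ is the longest initial segment on which

$$nb_j^2\ge2\log(p/s)\Big(\sigma^2+\sum_{i\ge j}b_i^2\Big).$$

## 3 Screening on Whitened Residuals

Let $\Pi_S$ be the projection onto the columns in $S\subseteq[p]$. Fix $\eta\in(0,1)$, let $\xi=\eta/4$, and define

$$Q(S)=\kappa\log\frac{\det(\mathbf Y^\top\mathbf Y)}{\det(\mathbf Y^\top(\mathbf I-\Pi_S)\mathbf Y)}-(1+\xi)|S| .$$

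**Algorithm 1** Start with $S=\emptyset$ and an empty working set. Repeat:

1. **Screen.** Let $\hat{\mathbf E}=(\mathbf I-\Pi_S)\mathbf Y$. In one pass, load the columns, up to $2M$ of them, for which
$$\mathbf x_i^\top\hat{\mathbf E}(\hat{\mathbf E}^\top\hat{\mathbf E})^{-1}\hat{\mathbf E}^\top\mathbf x_i\ge2(1+\xi)\log(p/M).$$
2. **Solve.** Let $S'$ maximize $Q$ over subsets of the working set of size at most $s$.
3. **Check.** If $Q(S')-Q(S)<\eta^2s/(8K)$, return the least squares fit on $S$. Otherwise set $S=S'$.

The algorithm does not use the effects, their rank or $\Sigma$. Its score is the Rank-Less score of Qian et al. (2020), squared and computed after whitening the residuals.

**Theorem 1.** *Assume (1). With high probability, Algorithm 1 uses at most $12K^3/\eta^2$ passes and*

$$\mathcal L(\hat{\mathbf B})\le\mathcal R((1-\eta)\kappa)+\eta .$$

*If $\rho=1$, the same holds when Solve and Check are omitted, $S$ is always the whole working set, and $\lceil7K/\eta\rceil$ screening passes are made. This version runs in polynomial time.*

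Capping the number of passes makes the cost $O(M)$. The proof, in Appendix A.1, shows that every pass makes progress of order $s$ until nearly all discoverable effects have been selected.

## 4 Optimality Analysis

**Theorem 2.** *Assume (1) and fix $\eta>0$. Every out-of-core algorithm of cost at most $Mp^{o(1)}$ satisfies, with high probability,*

$$\mathcal L(\hat{\mathbf B})\ge\mathcal R((1+\eta)\kappa)-\eta .$$

*This holds even if the algorithm knows $b_1,\dots,b_s$ and $\Sigma$.*

Together, the theorems compare algorithms on each configuration of effects separately. Whatever an out-of-core algorithm achieves with $n$ individuals, Algorithm 1 achieves within $2\eta$ with $n(1+\eta)/(1-\eta)$ individuals.

### 4.1 Every Algorithm Screens

We show that an arbitrary algorithm learns a great deal about only a few columns. Divide the columns into $m$ consecutive blocks of nearly equal size. A *turn* is one visit to one block. Let $z_i$ be the stored value of column $i$.

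**Lemma 2.** *Suppose the columns are independent under $\mathbb P_0$. Fix $\gamma\in(0,1]$ and a deterministic algorithm of cost at most $\tilde M$. There are successively finer partitions $\mathcal F_0,\dots,\mathcal F_{mT}$ of the range of $z$, and a set $I(F)\subseteq[p]$ for each cell $F$, with the following properties. Write $I_t$ for the set attached to the realized cell of $\mathcal F_t$.*

1. *The sets $I_t$ increase from $I_0=\emptyset$, and $I_t\setminus I_{t-1}$ lies in one block. The cell at time $t$ determines $z_{I_t}$ and the columns loaded in each turn so far. These columns belong to $I_t$.*
2. *If $U\cap I(F)=\emptyset$, then $\mathbb P_0(z_U=a\mid F)\le2^{\gamma|U|}\,\mathbb P_0(z_U=a)$ for every $a$.*
3. *For every $u>0$,*
$$\mathbb P_0\Big(|I_{mT}|>\tilde M+\gamma^{-1}\big(6m\tilde M+\tilde M\log_2p+2u\big)\Big)\le2^{-u}.$$

The proof, in Appendix A.2, uses the density-restoring partition of Göös et al. (2017). We call the columns in $I(F)$ *exposed*. Unexposed columns can be integrated out of a likelihood ratio at a small price.

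**Lemma 3.** *Let $\mathbb P$ have a density with respect to $\mathbb P_0$ that depends only on a set $\mathcal J$ of at most $s$ columns. Let $F$ be a cell, $I=I(F)$, and let $L$ be the marginal likelihood ratio of the columns in $\mathcal J\cap I$. For every $f\ge0$,*

$$\mathbb E[f(\mathbf x_I)1_F]\le2^{\gamma s}\,\mathbb E_0[f(\mathbf x_I)L\,1_F].$$

*Proof.* Since $z_I$ is constant on $F$, the columns $\mathbf x_I$ and $\mathbf x_{\mathcal J\setminus I}$ are independent under $\mathbb P_0(\cdot\mid F)$. By property 2, the conditional law of the latter is at most $2^{\gamma s}$ times its unconditional law. Integrating the full likelihood ratio against the unconditional law gives $L$. □

To prove Theorem 2, we stop the algorithm when it first exposes a small fraction of the effects that are too weak for screening. Only one block changes in a turn, so it cannot overshoot by much. A small group of effects carries little more information than the sum of its marginal contributions. That is too little to account for its appearance among $M$ columns out of $p$. The details are in Appendix A.3.

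### 4.2 Equal Effects of Low Rank

Let $\mathbf V\in\mathbb R^{q\times r}$ have orthonormal columns, and suppose

$$\sum_jb_jb_j^\top=h^2\mathbf V\mathbf V^\top,\qquad\|b_j\|^2=rh^2/s,\qquad\Sigma=(1-h^2)\mathbf I .$$

**Corollary 1.** *Fix $h,\eta\in(0,1)$, and let*

$$n^*=\frac{2s}{r}\max\left\{\frac{\log(p/M)}{h^2},\ \frac{\log(p/s)}{-\log(1-h^2)}\right\}.$$

*If $n\ge(1+\eta)n^*$, an algorithm of cost $O(M)$ makes $\|\hat{\mathbf B}-\mathbf B\|_F^2/\|\mathbf B\|_F^2$ smaller than any prescribed positive constant, with high probability. If $n\le(1-\eta)n^*$, this ratio is at least $1-o_{\mathbb P}(1)$ for every algorithm of cost $Mp^{o(1)}$.*

*For $\rho>0$, both statements remain true when $h\uparrow1$ at any rate, with $n^*=2s\log(p/M)/r$.*

*Proof.* Samples can be discarded, so it suffices to consider $n\sim(1\pm\eta)n^*$. Here $g_j(\emptyset)=rh^2/s$. The eigenvalues of $\sum_{j\in A}b_jb_j^\top$ lie in $[0,h^2]$ and sum to $|A|rh^2/s$. Convexity of $-\log(1-x)$ gives

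$$J(A)\le-(r|A|/s)\log(1-h^2),$$

with equality at $A=[s]$. Below $n^*$, either $C(\emptyset)=\emptyset$ or $G\le0$, so $\emptyset$ is closed. Above $n^*$, we have $C(A)=[s]$ and $G([s])>G(A)$ for every proper subset $A$, so $A^*=[s]$. Apply Theorems 1 and 2 with a small enough tolerance.

When $h\uparrow1$, the upper bound follows by adding noise of small fixed variance to $\mathbf Y$. The lower bound is proved at the end of Appendix A.3. □

At $M=s$, working out of core multiplies the required sample size by $-\log(1-h^2)/h^2$. This factor is about $1.12$ at $h^2=0.2$ and $2.01$ at $h^2=0.8$, and it is unbounded as $h\uparrow1$.

## 5 Many Responses and an Unknown Factor

For fixed $q$, Theorems 1 and 2 show that knowing the latent factors brings no first-order benefit. This changes when there are many responses. Fix $h\in(0,1)$, let $v$ be an unknown uniformly random unit vector in $\mathbb R^q$, and take

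$$b_j=hv/\sqrt s,\qquad\Sigma=\mathbf I-h^2vv^\top .$$

The phenotypes are then white, and one linear combination of them is heritable. We drop assumption (1).

**Theorem 3.** *Suppose $\log p\ll q\ll s^2\log p$, $M\ge s$, and $s^5M\le p^{1-c}$.*

1. *If $n\le\frac{s}{2h^2}\sqrt{cq\log p}$, every out-of-core algorithm of cost $M$ has $\|\hat{\mathbf B}-\mathbf B\|_F^2\ge h^2-o_{\mathbb P}(1)$.*
2. *If $n\ge C_h\,s\sqrt{q\log p}$ for a large enough constant $C_h$, an algorithm of cost $O(s)$ has $\|\hat{\mathbf B}-\mathbf B\|_F\to0$ in probability.*
3. *With all columns in memory, $n\gg s\log p+q$ suffices for the same conclusion.*

The proof is in Appendix A.4. At $q\asymp s\log p$, the two sample sizes differ by a factor of order $\sqrt s$.

## 6 Related Work

Iterated screening goes back at least to Fan, Lv (2008). The whitened score is used in rank-aware joint sparse recovery (Davies, Eldar, 2012). Successive discovery of unequal effects underlies the decoder of Joseph, Barron (2014). Theorem 1 combines these ideas. Wainwright (2009) and Obozinski et al. (2011) give sharp support recovery thresholds for the lasso and the multivariate group lasso. For one response and $\rho=0$, Corollary 1 gives the known all-or-nothing threshold of Reeves et al. (2019).

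The gap between that threshold and $2s\log(p/s)$ is widely believed to be computational. Gamarnik, Zadik (2022) support this through the overlap gap property. Bandeira et al. (2022) show that thresholding succeeds above $2s\log(p/s)$ at low noise. They also prove a low-degree lower bound for a related testing problem, whose constant approaches this one as the sparsity exponent tends to zero. Celentano et al. (2020) prove that message passing is optimal among first-order methods with a bounded number of iterations, when $n$ and $p$ are proportional. Theorem 2 concerns estimation and is sharp at every sparsity exponent. It allows arbitrary computation on loaded columns and, for $\rho<1$, polynomially many passes.

Steinhardt, Duchi (2015) study memory-bounded sparse regression when individuals arrive in a single pass. Assadi et al. (2019) bound the passes needed for worst-case optimization. Multi-pass lower bounds for detecting planted structure (Lovett, Zhang, 2023; Garg et al., 2026) are the closest in spirit to Theorem 3. An indistinguishability argument does not suffice for Theorem 2, since an algorithm may load many causal columns even below the threshold. The partition in Lemma 2 comes from lifting theorems (Göös et al., 2017), and Yang, Zhang (2024) applied such density arguments directly to communication problems.

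The model of Section 5 is a one-sided sparse canonical correlation model, and part 3 of Theorem 3 is the usual rate for it. Gao et al. (2017) give a computational barrier for sparse canonical correlation under a planted clique assumption.

## 7 Summary and Discussion

For polygenic effects and independent Gaussian predictors, the discoverable set determines the best accuracy available out of core. Screening on whitened residuals attains it in a bounded number of passes. When $\rho>0$, lowering the threshold by a constant factor requires a polynomial increase in cost.

The results have three limitations. The predictors are independent, so linkage disequilibrium is not covered. The columns are read in the same order in every pass. Finally, the lower bounds restrict memory and passes, and do not apply to polynomial-time algorithms that hold the entire matrix.

## A Additional Proofs

In A.1 and A.3 we transform the responses so that $\Sigma=\mathbf I$. Algorithm 1 is equivariant under this change. Then $\|b_j\|^2\le K/s$, $\mathbf I\preceq\Omega_R\preceq(1+K)\mathbf I$ and $n\asymp s\ell\asymp s\log p$. For $R\subseteq[s]$, write

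$$\mathbf Y_R=\mathbf Y-\sum_{j\in R}\mathbf x_{\pi(j)}b_j^\top .$$

Its rows are independent $\mathcal N(0,\Omega_R)$.

### A.1 Proof of Theorem 1

We argue with exact columns. Almost surely the selected sets are locally constant in $\mathbf X$ and the output is continuous, so the result also holds at sufficiently high precision.

**Uniform estimates.** Write a set $S$ of at most $2s$ columns as $\pi(R)\cup U$, with $U$ null. With high probability, the following hold uniformly in $R$ and $U$.

(a) $\|\mathbf Y_R^\top\mathbf Y_R/n-\Omega_R\|=o(1)$ and $\sum_{j\notin R}\|\mathbf Y_R^\top\mathbf x_{\pi(j)}/n-b_j\|^2=o(1)$.

(b) The ratio $\Lambda_S=\det(\mathbf Y_R^\top(\mathbf I-\Pi_S)\mathbf Y_R)/\det(\mathbf Y_R^\top\mathbf Y_R)$ satisfies $0\le-\kappa\log\Lambda_S\le|U|+o(s)$.

(c) The singular values of $\mathbf X_S$ are within $\sqrt{2s}+\sqrt{2\ell|U|+6s}$ of $\sqrt n$.

(d) If $\rho>0$, at most $M/\sqrt\ell$ null columns have squared projection at least $2(1+\xi/2)\rho\ell$ on the column space of $\mathbf Y_R$.

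For (a), the matrix $\mathbf Z=(\mathbf X_{\pi([s])},\mathbf E)$ has $s+q=o(n)$ columns, so $\|\mathbf Z^\top\mathbf Z/n-\mathbf I\|=o_{\mathbb P}(1)$. Every $\mathbf Y_R$ is $\mathbf Z$ times a matrix of squared Frobenius norm at most $K+q$.

For (b) and (c), note that

$$\sum_{R,U}e^{-\ell|U|}\le2^s(1+s/p)^p\le(2e)^s. \tag{3}$$

The Gaussian singular value inequality and (3) give (c).

Since $\mathbf Y_R$ is independent of $\mathbf X_S$, the ratio $\Lambda_S$ has Wilks' distribution. It is a product of $q$ independent $\mathrm{Beta}(\alpha_i,\beta)$ variables, with $\alpha_i=(n-|S|-i+1)/2$ and $\beta=|S|/2$. Take $t=(1-\ell^{-1/2})n/2$. The moment of order $-t$ of each factor is

$$\frac{\Gamma(\alpha_i+\beta)\Gamma(\alpha_i-t)}{\Gamma(\alpha_i)\Gamma(\alpha_i+\beta-t)}\le\Big(\frac{\alpha_i+\beta}{\alpha_i-t-1}\Big)^\beta\le(2\sqrt\ell)^s .$$

Thus $\sum_{R,U}e^{-\ell|U|}\Lambda_S^{-t}$ has expectation at most $e^{o(s\ell)}$. Markov's inequality gives (b).

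For (d), given $\mathbf Y_R$ the squared projections are independent $\chi^2_q$ variables. The count is binomial with mean at most $Me^{-c_1\ell}$, for some $c_1>0$. It exceeds $M/\sqrt\ell$ with probability at most $e^{-c_1M\sqrt\ell/2}$. This permits a union bound over the $2^s$ sets $R$.

**Solving.** Let $f(R)=\kappa J(R)-(1+\xi)|R|$. Since $(\mathbf I-\Pi_S)\mathbf Y=(\mathbf I-\Pi_S)\mathbf Y_R$, (a) and (b) give

$$Q(S)\le f(R)-\xi|U|+o(s),\qquad Q(\pi(R))\ge f(R)-o(s). \tag{4}$$

Every selected set satisfies $Q(S)\ge Q(\pi(R))$, so $|U|=o(s)$. Then $-\log\Lambda_S=o(1)$ by (b), which implies

$$\|\Pi_S\mathbf Y_R\|_F^2=o(n). \tag{5}$$

By (c) and (5), least squares on $S$ has loss

$$\sum_{j\notin R}\|b_j\|^2+o(1). \tag{6}$$

**Screening.** Suppose $\rho>0$. Let $\mathbf O=\hat{\mathbf E}(\hat{\mathbf E}^\top\hat{\mathbf E})^{-1/2}$ and $\mathbf O_R=\mathbf Y_R(\mathbf Y_R^\top\mathbf Y_R)^{-1/2}$. By (a) and (5), $\|\mathbf O-\mathbf O_R\|_F=o(1)$. By (c), the sum of $\|(\mathbf O-\mathbf O_R)^\top\mathbf x_i\|^2$ over any $s$ columns is $o(s\ell)$. Hence only $o(s)$ of these $p$ terms exceed any fixed positive multiple of $\ell$. Also, by (a),

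$$\sum_{j\notin R}\big\|\mathbf O_R^\top\mathbf x_{\pi(j)}-\sqrt n\,\Omega_R^{-1/2}b_j\big\|^2=o(s\ell),$$

and $\|\sqrt n\,\Omega_R^{-1/2}b_j\|^2=2\ell\kappa g_j(R)$.

With (d), this shows that only $o(M)$ null columns pass the screen, so the cap is not reached. It also shows that

$$\text{all but }o(s)\text{ of the }j\notin R\text{ with }\kappa g_j(R)\ge(1+\eta/2)\rho\text{ are loaded.} \tag{7}$$

If $\rho=0$, every column is loaded and (7) holds trivially.

**Progress.** In this paragraph, $G$, $C$ and $A^*$ refer to $\kappa_0=(1-\eta)\kappa$. Start from $A_0=\emptyset$, and let $A_i$ maximize $G$ over the sets between $A_{i-1}$ and $A^*\cap(A_{i-1}\cup C(A_{i-1}))$.

This chain increases until it reaches $A^*$. Indeed, a proper subset $A$ of $A^*$ is not closed, so $G(A\cup D)>G(A)$ for some $D\subseteq C(A)$. The same holds for $D\cap A^*$, because

$$G(A\cup D)-G(A\cup(D\cap A^*))\le G(A^*\cup D)-G(A^*)\le0 .$$

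For every $R$, supermodularity and the choice of $A_i$ give

$$G(R\cup A_i)-G(R\cup A_{i-1})\ge G(A_i)-G(A_i\cap(R\cup A_{i-1}))\ge0. \tag{8}$$

Let $\varepsilon=\eta/(3K)$, and suppose that the current set has $|A^*\setminus R|\ge\varepsilon s$. Take the first $i$ with $|A_i\setminus R|\ge\varepsilon s$. Then $\Omega_R\preceq(1+K\varepsilon)\Omega_{R\cup A_{i-1}}$, so every $j\in A_i$ satisfies

$$\kappa g_j(R)\ge\frac{\kappa g_j(A_{i-1})}{1+\eta/3}\ge\frac{\rho}{(1-\eta)(1+\eta/3)}\ge(1+\eta/2)\rho .$$

By (7), all but $o(s)$ of $A_i\setminus R$ is loaded. Summing (8) gives $G(R\cup A_i)\ge G(R)$, and therefore

$$f(R\cup A_i)-f(R)\ge(\eta-\xi)\varepsilon s=\eta^2s/(4K).$$

By (2) and (4), $Q$ increases by at least $\eta^2s/(4K)-o(s)$, so the algorithm does not stop.

At termination we therefore have $|A^*\setminus R|<\varepsilon s$, and (6) gives the loss bound. The bound on passes follows from the stopping rule and $0\le Q(S)\le K^2s+o(s)$ for selected sets.

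For the simplified version with $\rho=1$, each of a bounded number of passes adds $o(s)$ null columns. By induction $|U|=o(s)$, so (5)–(7) still hold. Each pass adds at least $\varepsilon s/2$ causal columns until $|A^*\setminus R|<\varepsilon s$. This happens within $\lceil7K/\eta\rceil$ passes. □

### A.2 Proof of Lemma 2

We keep every cell a product over blocks, and discard cells of probability zero. Each cell will determine the register at the end of every earlier turn and all columns loaded so far. Given the cell, the notes of a block are functions of that block's stored values. So is everything the algorithm does in its next turn on that block.

For a cell $F$ with $I=I(F)$, define

$$d(F)=-\log_2\mathbb P_0(F\mid z_I=\text{its value on }F)\ge0 .$$

Let $k(F)$ count the columns loaded so far, and let $e(F)$ count the columns exposed in step (ii) below. Put

$$\Phi(F)=d(F)+\gamma e(F)-k(F)\log_2p .$$

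Initially $\Phi=0$. Each turn refines the current cell in two steps.

(i) Split $F$ according to the new register, the set $D$ loaded in this turn, and the values $z_D$. Add $D$ to $I$. For a resulting cell $F'$ on which $z_{D\setminus I}=a$,

$$\mathbb P_0(F'\mid F)\,2^{d(F')-d(F)}=\mathbb P_0(z_{D\setminus I}=a).$$

Summing over the cells gives

$$\mathbb E_0\big[2^{\Phi(F')-\Phi(F)}\mid F\big]\le2^w\sum_{D\subseteq[p]}p^{-|D|}\le3\cdot2^w .$$

(ii) Start with the remainder $W=F'$. Choose a largest set $U$ of unexposed columns in the current block for which some value $a$ satisfies

$$\mathbb P_0(z_U=a\mid W)\ge2^{\gamma|U|}\,\mathbb P_0(z_U=a)>0 .$$

The empty set always qualifies. Make $F''=W\cap\{z_U=a\}$ a cell, with $U$ added to its exposed set. Remove it from $W$ and repeat until $W$ is empty.

Maximality of $U$ gives property 2 within the current block. The other blocks are unchanged, and the blocks are independent given a cell. So property 2 holds in general. Property 1 holds by construction.

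The choice of $U$ also gives

$$\Phi(F'')-\Phi(F')\le-\log_2\mathbb P_0(W\mid F'),$$

where $W$ is the remainder just before $F''$ is removed. The remaining mass decreases from 1 to 0, so

$$\mathbb E_0\big[2^{(\Phi(F'')-\Phi(F'))/2}\mid F'\big]\le\int_0^1x^{-1/2}\,dx=2 .$$

By Jensen's inequality, one turn multiplies $\mathbb E_02^{\Phi/2}$ by at most $2\sqrt{3\cdot2^w}\le2^{3w}$. At the end, $\mathbb E_02^{\Phi/2}\le2^{3m\tilde M}$, and hence $\mathbb P_0(\Phi>6m\tilde M+2u)\le2^{-u}$. Property 3 follows from $|I|\le\tilde M+e(F)$ and $\gamma e(F)\le\Phi+\tilde M\log_2p$. □

### A.3 Proof of Theorem 2

Let $A=A^*((1+\eta)\kappa)$ and $\theta=\eta/(1+\eta)$. Divide $A^c$ into *visible* and *hidden* effects,

$$C=\{j\notin A:(1+\eta)\kappa g_j(A)\ge\rho\},\qquad H=A^c\setminus C .$$

For $R\subseteq A^c$, let $\Delta(R)=J(A\cup R)-J(A)$. Since $A$ is closed,

$$\kappa\Delta(U)\le(1-\theta)|U|\quad(U\subseteq C),\qquad\kappa g_j(A)\le(1-\theta)\rho\quad(j\in H). \tag{9}$$

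**Step 1: reduction to a list.** Modify the algorithm so that its last pass also loads, and otherwise ignores, the first $\lfloor s\log p\rfloor$ columns with $\|\hat{\mathbf B}_{i\cdot}\|^2>4K/(s\log p)$. Call this list $\hat S$. The cost is at most some $\tilde M=Mp^{o(1)}$, and we may take $\tilde M\ge s\log p$.

It suffices to prove

$$|\hat S\cap\pi(A^c)|=o_{\mathbb P}(s). \tag{10}$$

Indeed, if $\|\hat{\mathbf B}\|_F^2>4K$, the loss exceeds $K\ge\|\mathbf B\|_F^2$. Otherwise $\hat S$ contains all rows above the threshold. Each $j\notin A$ with $\pi(j)\notin\hat S$ then contributes at least $\|b_j\|^2-4K/(s\sqrt{\log p})$ to the loss.

**Step 2: a reference law.** Generate $\pi$ by choosing uniformly random disjoint sets $\mathcal P_1,\dots,\mathcal P_s\subseteq[p]$ of size $N=\lfloor p/s\rfloor$, and then choosing each $\pi(j)$ uniformly and independently in $\mathcal P_j$.

The *side information* consists of these sets, the locations and values of the columns indexed by $A$, the matrix $\mathbf Y_A$, and the algorithm's random numbers. It determines $\mathbf Y$. Given it, the locations $\pi(j)$, $j\notin A$, remain independent and uniform.

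Under $\mathbb P_0$, let the side information and $\pi$ keep their true joint law, and let all other columns be independent standard normal. For $R\subseteq A^c$, define

$$L_R\big((u_j)_{j\in R}\big)=\frac{\varphi_{A\cup R}\big(\mathbf Y_A-\sum_{j\in R}u_jb_j^\top\big)}{\varphi_A(\mathbf Y_A)},$$

where $\varphi_D$ is the density of $n$ independent $\mathcal N(0,\Omega_D)$ rows. The true law $\mathbb P$ has density $L_{A^c}(\mathbf x_{\pi(A^c)})$ with respect to $\mathbb P_0$. Integrating $L_R$ over a standard normal $u_j$ gives $L_{R\setminus\{j\}}$.

Fix a small $\varepsilon>0$. Conditionally on the side information, apply Lemma 2 with $\gamma=1$ and $m=\lceil2/\varepsilon\rceil$. The columns indexed by $A$ are constants here. The partitions do not depend on the locations of $A^c$, and under $\mathbb P_0$ the realized cells are conditionally independent of those locations. Taking $u=\tilde M\log p$, we obtain $M'=Mp^{o(1)}$ with

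$$\mathbb P_0(|I_{mT}|>M')\le2^{-s\log^2p}. \tag{11}$$

Let $D\subseteq[p]$ be determined by the side information and the final cell. For nonempty $R\subseteq A^c$, the arithmetic–geometric mean inequality applied to $\prod_{j\in R}|D\cap\mathcal P_j|/N$ gives

$$\mathbb P_0\big(\pi(R)\subseteq D,\ |D|\le k\big)\le\Big(\frac{k}{|R|N}\Big)^{|R|}. \tag{12}$$

**Step 3: typical likelihood ratios.** Under $\mathbb P$,

$$\log L_R(\mathbf x_{\pi(R)})=\kappa\ell\Delta(R)+\tfrac12\|\mathbf Y_A\Omega_A^{-1/2}\|_F^2-\tfrac12\|\mathbf Y_{A\cup R}\Omega_{A\cup R}^{-1/2}\|_F^2 .$$

Both squared norms are $\chi^2_{nq}$. By a union bound over $2^s$ sets, all such norms are within $O(\sqrt{ns})=o(s\ell)$ of $nq$ with high probability.

We next average over the locations of the visible effects. Define

$$\bar L_R=\sum_{U\subseteq C\setminus R}N^{-|U|}\sum_{\sigma\in\prod_{j\in U}\mathcal P_j}L_{R\cup U}(\mathbf x_{\pi(R)},\mathbf x_\sigma),$$

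$$\Psi(R)=\max_{U\subseteq C\setminus R}\{\kappa\Delta(R\cup U)-|U|\}.$$

Condition on the side information, $\pi$ and the causal columns. Whenever $\sigma_j\ne\pi(j)$, the column $\mathbf x_{\sigma_j}$ is an independent null column and integrates out. Grouping terms by $U_0=\{j\in U:\sigma_j=\pi(j)\}$ bounds the conditional mean of $\bar L_R$ by

$$3^s\max_{U_0\subseteq C\setminus R}N^{-|U_0|}L_{R\cup U_0}(\mathbf x_{\pi(R\cup U_0)}).$$

Apply Markov's inequality with factor $4^s$ and a union bound over $R$. We obtain an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ on which

$$\bar L_R\le t_R:=\exp\{\ell\Psi(R)+o(s\ell)\}\quad\text{for all }R\subseteq A^c .$$

The error term is deterministic and uniform in $R$. By (2), $\Psi(R)\le K^2s$.

**Step 4: change of measure.** Fix $R\subseteq A^c$. Let $\mathcal E$ be a union of disjoint cells, chosen using only the side information and the locations of $H\cup R$. Suppose each chosen cell exposes all of $\pi(R)$ and none of $\pi(H\setminus R)$. We claim that

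$$\mathbb P(\mathcal E\cap\mathcal G)\le\exp\{\ell\Psi(R)+o(s\ell)\}\,\mathbb P_0(\mathcal E). \tag{13}$$

For a chosen cell $F$, the exposed effects outside $A$ are $R\cup U$, where $U=\{j\in C\setminus R:\pi(j)\in I(F)\}$. Let $\Lambda_F$ be the average of $L_{R\cup U}(\mathbf x_{\pi(R\cup U)})$ over the locations of $C\setminus R$. It depends on the columns only through $\mathbf x_{I(F)}$, and $\Lambda_F\le\bar L_R$.

Apply Lemma 3, given the side information and $\pi$, with $f=1\{\Lambda_F\le t_R\}$. Then average over the locations of $C\setminus R$, on which neither $F$ nor $f$ depends. Given the side information and the remaining locations, this yields

$$\mathbb P(F\cap\{\Lambda_F\le t_R\})\le2^s\,\mathbb E_0[\Lambda_F1\{\Lambda_F\le t_R\}1_F]\le2^st_R\,\mathbb P_0(F).$$

Summing over the chosen cells and averaging proves (13).

**Step 5: few hidden effects are exposed.** If $\rho=0$, then $H=\emptyset$ and there is nothing to prove. Otherwise take $\varepsilon\le\theta\rho/(4K^3)$.

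Since every $\Omega_D\succeq\mathbf I$, we have $\|\Omega_{A\cup D}^{-1}-\Omega_A^{-1}\|\le K|D|/s$. For $R\subseteq H$ and $U\subseteq C$, (2) therefore gives

$$\Delta(R\cup U)-\Delta(U)\le\sum_{j\in R}g_j(A\cup R\cup U)\le\sum_{j\in R}g_j(A)+\frac{K^2|R|(|R|+|U|)}{s^2}.$$

If $|R|\le2\varepsilon s$, then by (9) and $\kappa\le Ks$,

$$\kappa\Delta(R\cup U)-|U|\le-\theta|U|+(1-\theta)\rho|R|+2K^3\varepsilon(|R|+|U|).$$

Consequently

$$\Psi(R)\le(1-\theta/2)\rho|R|. \tag{14}$$

With high probability, every block contains at most $2s/m\le\varepsilon s$ causal columns. Suppose this holds and that at least $\varepsilon s$ hidden effects are eventually exposed. At the first such turn, the exposed hidden set $R$ satisfies $\varepsilon s\le|R|\le2\varepsilon s$, by property 1 of Lemma 2.

For each such $R$, let $\mathcal E_R$ be the event that this first turn exists and the exposed hidden set equals $R$. This event has the form required in Step 4. By (11) and (12),

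$$\mathbb P_0(\mathcal E_R)\le2^{-s\log^2p}+\Big(\frac{M'}{\varepsilon sN}\Big)^{|R|}\le\exp\{-\rho\ell|R|+o(s\ell)\}.$$

Combining this with (13) and (14) gives

$$\mathbb P(\mathcal E_R\cap\mathcal G)\le\exp\{-\theta\rho\varepsilon s\ell/2+o(s\ell)\}.$$

There are at most $2^s$ choices of $R$. So with high probability fewer than $\varepsilon s$ hidden effects are ever exposed.

**Step 6: few visible effects are listed.** Fix $R_1\subseteq H$ with $|R_1|<\varepsilon s$, and $R_2\subseteq C$ with $|R_2|\ge2K^2\varepsilon s/\theta$. Let $\mathcal E$ be the event that the final exposed hidden set is $R_1$ and $\pi(R_2)\subseteq\hat S$. The final cell determines $\hat S$ and exposes it, so Step 4 applies with $R=R_1\cup R_2$. By (2) and (9),

$$\Psi(R)\le K^2\varepsilon s+(1-\theta)|R_2|\le(1-\theta/2)|R_2| .$$

Since $|\hat S|\le s\log p$, (12) gives $\mathbb P_0(\mathcal E)\le\exp\{-\ell|R_2|+o(s\ell)\}$. Thus

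$$\mathbb P(\mathcal E\cap\mathcal G)\le\exp\{-K^2\varepsilon s\ell+o(s\ell)\}.$$

Sum over the at most $2^s$ pairs $(R_1,R_2)$ and use Step 5. With high probability,

$$|\hat S\cap\pi(A^c)|\le(1+2K^2/\theta)\varepsilon s .$$

Since $\varepsilon$ was arbitrarily small, (10) follows. □

**The case $h\uparrow1$ of Corollary 1.** Work in the original units and take $A=C=\emptyset$ and $H=[s]$. Step 1 applies with $K=r$. Steps 2–4 use no lower bound on $\Sigma$, apart from the bound $\Psi\le K^2s$, which is not needed here. Below the threshold, $\kappa g_j(\emptyset)\le(1-\theta)\rho$ for some fixed $\theta>0$, and $g_j(\emptyset)\le r/s$. For $|R|\le2\varepsilon s$,

$$\Delta(R)\le-\log\Big(1-\sum_{j\in R}g_j(\emptyset)\Big)\le\frac{\sum_{j\in R}g_j(\emptyset)}{1-2r\varepsilon}.$$

This gives (14) for small $\varepsilon$, and the rest of Step 5 proves (10). □

### A.4 Proof of Theorem 3

Put $a=h/\sqrt s$ and $\tau^2=na^2$. The assumptions imply $s\to\infty$, so we may assume $a^2\le1/2$.

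**Part 1.** Form the list $\hat S$ as in Step 1 of A.3, with $K=1$. The cost becomes at most $2M\log p$. It suffices to show that, with high probability, no causal column is exposed.

The matrix $\mathbf Y$ is standard normal and independent of $(v,\pi)$. Under $\mathbb P_0$, let $\mathbf X$ be standard normal and independent of $(\mathbf Y,\pi)$. Given $\mathbf Y$ and the algorithm's random numbers, apply Lemma 2 with $\gamma=1/s$ and $m=\lceil s^2\log p\rceil$. Then

$$\mathbb E_0|I_{mT}|=O(s^3M\log^2p).$$

Let $L_j$ be the likelihood ratio of the single column $\mathbf x_{\pi(j)}$ given $\mathbf Y$, averaged over $v$. For one individual, this column and the responses have cross-covariance $av$. If $v'$ is an independent copy of $v$, Mehler's formula gives

$$\mathbb E_0L_j^2=\mathbb E\,(1-a^2\langle v,v'\rangle)^{-n}\le\mathbb E\,e^{2\tau^2|\langle v,v'\rangle|}\le2e^{2\tau^4/q}\le2p^{c/2}.$$

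With high probability no block contains two causal columns, so the first exposure of a causal column involves only one. Apply Lemma 3 to the cells at that turn, followed by the Cauchy–Schwarz inequality. The probability of any such exposure is at most

$$o(1)+2\sum_j\mathbb E_0\big[L_j1\{\pi(j)\in I_{mT}\}\big]\le o(1)+2s\sqrt{2p^{c/2}\,\mathbb E_0|I_{mT}|/p}.$$

This tends to zero because $s^5M\le p^{1-c}$.

**Part 3.** Write $\mathbf B=hu_0v^\top$, with $u_0$ an $s$-sparse unit vector. Bernstein's inequality and a net argument give

$$\sup_{u,v'}\big|u^\top(\mathbf X^\top\mathbf Y/n-\mathbf B)v'\big|=O_{\mathbb P}\Big(\sqrt{(s\log p+q)/n}\Big)=o_{\mathbb P}(1),$$

where the supremum is over $s$-sparse unit $u$ and unit $v'$. A maximizer $(\hat u,\hat v)$ of $u^\top\mathbf X^\top\mathbf Yv'$ therefore has $\langle\hat u,u_0\rangle\langle\hat v,v\rangle\to1$ in probability. Thus $\hat{\mathbf B}=h\hat u\hat v^\top$ is consistent.

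**Part 2.** Here $n\gg s\log p+q$. Score each column by its squared projection on the column space of $\mathbf Y$. Null scores are $\chi^2_q$, so all are at most $q+O(\sqrt{q\log p})$ with high probability.

Given $\mathbf Y$ and $v$, a causal column is $\mathcal N(a\mathbf Yv,(1-a^2)\mathbf I)$. Since $\|\mathbf Yv\|^2=(1+o_{\mathbb P}(1))n$ and $a^2q=o(\tau^2)$, with high probability all causal scores are at least

$$q+(1-o(1))\tau^2-O\big(\sqrt{q\log p}+\tau\sqrt{\log p}\big).$$

For large $C_h$, the threshold $q+\tau^2/2$ selects exactly the causal columns. Load at most $s$ columns by this rule and apply the estimator of part 3 to them. □
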